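# Two absolute values in Newton–Krylov methods for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** When the Hessian is indefinite, a Newton–Krylov method can obtain a descent direction by replacing the Lanczos tridiagonal matrix with an absolute value of it. The preconditioner of Fasano and Roma takes the absolute values of the Conjugate Gradient pivots, whereas saddle-free Newton methods take those of the eigenvalues. We compare the two directions in exact arithmetic, for a nonsingular Hessian and nonzero pivots. At every inner iteration, the first decreases the quadratic model at least as much as the second, for any nonnegative damping of the latter. On an indefinite quadratic, each step along the first enlarges the component of the gradient in the negative eigenspace, if this is nonzero, however many negative pivots were met. With the usual pivot safeguard, a local version holds near nondegenerate saddle points of functions with Lipschitz Hessian. The second direction lacks this property: for every Krylov dimension $h\ge2$, there is a quadratic on which its undamped unit steps converge to a saddle point from an open set. The positive results follow from a probability density associated with each conjugate direction.

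**Keywords** Nonconvex optimization · Newton–Krylov methods · Conjugate Gradient method · Indefinite linear systems · Saddle points

## 1 Introduction

This paper compares two ways of computing a descent direction from an indefinite Newton equation, when the Hessian is available only through its products with vectors. In both, $h$ steps of a Krylov subspace method reduce the Hessian to a tridiagonal matrix $T_h$, which is then replaced by a positive definite "absolute value".

The first way is that of Fasano and Roma [6]. The Conjugate Gradient (CG) method yields a factorization $T_h=L_hD_hL_h^T$ with $D_h$ diagonal, and, following [8], they build a preconditioner from $L_h|D_h|L_h^T$. Applied to the negative gradient, this preconditioner returns the direction of Grippo, Lampariello and Lucidi [10]. That is, CG is continued past negative curvature, and the steps along directions of negative curvature are added with the opposite sign.

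The second way uses the spectral absolute value $(T_h^2)^{1/2}$. For the full Hessian this idea goes back to Greenstadt [9]. Its Krylov version underlies the saddle-free Newton methods [2, 14].

The spectral absolute value of the full Hessian turns a saddle point, which attracts Newton's method, into a repelling point. The matrix $L_h|D_h|L_h^T$ looks like a cheap substitute, since the conjugate directions have no evident relation with the positive and negative eigenspaces. It is therefore natural to ask how much model decrease, and how much repulsion, is lost by using it. We are not aware of an earlier study of this question. For a nonsingular Hessian and nonzero pivots, we prove the following.

- **No model decrease is lost.** For every $h$, the CG direction decreases the model at least as much as the spectral one, and strictly more if $T_h$ is indefinite (Theorem 4.1).
- **The CG direction keeps the repulsion under every truncation.** On an indefinite quadratic, the iterates can approach the saddle point only if the initial gradient lies in the positive eigenspace (Corollary 5.1). Theorem 5.1 gives a local version for safeguarded steps on nonquadratic functions.
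- **The spectral direction can lose the repulsion.** For every $h\ge2$, its undamped unit steps can converge to the saddle point of a quadratic from an open set, although negative curvature is detected at every iteration (Theorem 6.1).

The closest earlier results are of two kinds. Paternain, Mokhtari and Ribeiro [13] prove escape from nondegenerate saddle points with factor $3/2$ per iteration, using the eigendecomposition of the full Hessian. Theorem 5.1 obtains the same factor from sufficiently accurate CG iterations, and keeps a geometric rate under arbitrary truncation.

The Krylov analyses known to us concern instead the inner iterations up to the detection of negative curvature. This is the case for Newton–CG methods [4, 16], for the monotonicity properties of MINRES [12], and for the recent saddle avoidance results [5, 17]. Before such a detection, the CG residual polynomial has only positive zeros, so it amplifies each negative eigencomponent separately. Afterwards this argument is no longer available. Theorem 3.1 replaces it with inequalities that hold after any number of negative pivots.

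Section 2 defines the two directions, and Sect. 3 proves the basic positivity property. Section 4 compares the model decreases. Sections 5 and 6 study the two directions near saddle points. Conclusions and an appendix with the proof of Theorem 6.1 follow.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first unit vector, and arithmetic is exact. For a symmetric matrix $Z$ we write $|Z|_{\rm sp}=(Z^2)^{1/2}$. The orthogonal projectors onto the positive and negative eigenspaces of $A$ are $\Pi_+$ and $\Pi_-$.

## 2 The two absolute values and their search directions

Consider the system $Ad=b$, with $A\in\mathbb R^{n\times n}$, and the quadratic model

$$Q(s)=\tfrac12 s^TAs-b^Ts .$$

In a Newton–Krylov method, $A$ is the Hessian and $-b$ is the gradient. We use the notation of [6].

> **Algorithm CG**
>
> Start from $r_1=p_1=b$. For $i=1,2,\dots$ compute
> $$a_i=\frac{\|r_i\|^2}{p_i^TAp_i},\qquad r_{i+1}=r_i-a_iAp_i,\qquad p_{i+1}=r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}\,p_i .$$

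**Assumption 2.1** *The matrix $A$ is symmetric and nonsingular, and $p_i^TAp_i\neq0$ for $i=1,\dots,h$, where $h\ge1$.*

We recall some standard facts [6, 11]. The residuals are orthogonal, the directions are $A$-conjugate, and

$$b^Tp_i=\|r_i\|^2,\qquad \frac{p_i}{\|r_i\|^2}=\sum_{k=1}^i\frac{r_k}{\|r_k\|^2}. \tag{2.1}$$

Let $R_h$ have columns $r_i/\|r_i\|$, $i\le h$. The Lanczos matrix $T_h=R_h^TAR_h$ is tridiagonal and irreducible. It factors as $T_h=L_hD_hL_h^T$, with $L_h$ unit lower bidiagonal and $D_h=\operatorname{diag}\{1/a_i\}$. If $m$ is the dimension of the full Krylov subspace and $T_1,\dots,T_m$ are all nonsingular, then CG performs $m$ steps without breakdown and $r_{m+1}=0$.

The preconditioner of [6] is

$$M_h=(I-R_hR_h^T)+R_h|T_h|R_h^T,\qquad |T_h|=L_h|D_h|L_h^T .$$

By formula (A.1) of [6], it gives the direction

$$s_h=M_h^{-1}b=\|b\|R_h|T_h|^{-1}e_1=\sum_{i=1}^h|a_i|\,p_i. \tag{2.2}$$

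The spectral direction with damping $\tau\ge0$ is

$$\hat s_h(\tau)=\|b\|R_h\big(|T_h|_{\rm sp}+\tau I\big)^{-1}e_1. \tag{2.3}$$

The direction (2.2) is accumulated during CG in one additional vector. The direct evaluation of (2.3) requires the columns of $R_h$ and an eigendecomposition of $T_h$.

The matrices $|T_h|$ and $|T_h|_{\rm sp}$ are positive definite and have the same determinant. Hence their difference is indefinite unless it vanishes, and no matrix inequality can order them. Our comparison depends on the special role of the vector $e_1$.

## 3 A positivity property of the conjugate directions

In this section we show that each $p_i$ is well oriented with respect to the positive and the negative part of the spectrum separately. For $t\ne0$ define

$$\psi_t(\lambda)=\begin{cases}|\lambda|e^{-\lambda t}&\text{if }\lambda t>0,\\ 0&\text{otherwise,}\end{cases}\qquad\quad w_i(t)=\frac{b^T\psi_t(A)\,p_i}{\|r_i\|^2}. \tag{3.1}$$

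For $\lambda\ne0$, the function $t\mapsto\psi_t(\lambda)$ is an exponential probability density on a half-line. Thus $w_i$ is a combination of such densities, with coefficients that may have either sign.

**Theorem 3.1** *Under Assumption 2.1, for $i=1,\dots,h$:*

(a) *$w_i(t)\ge0$ for all $t\neq0$, and $\int_{\mathbb R}w_i(t)\,dt=1$;*

(b) *$0\le b^T\Pi_\pm p_i\le\|r_i\|^2$;*

(c) *$b^T\Pi_-Ap_i\le0\le b^T\Pi_+Ap_i$;*

(d) *$\big|b^TA(|A|_{\rm sp}+\tau I)^{-1}p_i\big|\le\|r_i\|^2$ for every $\tau\ge0$.*

*Proof* Since $\int_{\mathbb R}\psi_t(A)\,dt=I$, the integral in (a) equals 1 by (2.1).

To prove nonnegativity, we may suppose that CG runs without breakdown until $r_{m+1}=0$. Indeed, replacing $A$ by $A+\varepsilon I$ preserves the Krylov subspaces and shifts every Lanczos matrix by $\varepsilon I$. For small $\varepsilon\ne0$ all these matrices are nonsingular. For fixed $t$ and $i\le h$, the value $w_i(t)$ is continuous at $\varepsilon=0$, so the general case follows by a limit.

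Set

$$c_i=\|r_i\|^2,\qquad \delta_i=a_ic_i,\qquad z_i=p_i/c_i .$$

By (2.1), $r_i=c_i(z_i-z_{i-1})$ for $2\le i\le m$. The relation $a_iAp_i=r_i-r_{i+1}$ then becomes

$$\delta_iAz_i=c_i(z_i-z_{i-1})-c_{i+1}(z_{i+1}-z_i),\qquad i=2,\dots,m,$$

where the last term is absent for $i=m$. Multiply on the left by $-b^T\psi_t(A)$ and use $\partial_t\psi_t(\lambda)=-\lambda\psi_t(\lambda)$. For $t\ne0$ this gives

$$\delta_iw_i'=c_{i+1}(w_{i+1}-w_i)-c_i(w_i-w_{i-1}),\qquad i=2,\dots,m. \tag{3.2}$$

The one-sided limits at the origin are

$$w_i(0^+)=b^T\Pi_+Az_i,\qquad w_i(0^-)=-b^T\Pi_-Az_i. \tag{3.3}$$

Their difference is $p_1^TAz_i$, which vanishes for $i\ge2$ by conjugacy. Hence $w_2,\dots,w_m$ extend to Lipschitz functions on $\mathbb R$, which decay exponentially at both ends.

Let $v_i=\min\{w_i,0\}$. We have $v_1=0$, because $p_1=b$ and $\psi_t(A)$ is positive semidefinite. For $i\ge2$,

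$$\int_{\mathbb R}w_i'v_i\,dt=\frac12\int_{\mathbb R}(v_i^2)'\,dt=0 .$$

Now multiply (3.2) by $v_i$, integrate, and sum over $i$. The left side vanishes whatever the signs of the $\delta_i$. Summation by parts on the right side yields

$$0=\sum_{i=2}^mc_i\int_{\mathbb R}(w_i-w_{i-1})(v_i-v_{i-1})\,dt\ \ge\ \sum_{i=2}^mc_i\int_{\mathbb R}(v_i-v_{i-1})^2\,dt .$$

The inequality holds because $x\mapsto\min\{x,0\}$ is nondecreasing and 1-Lipschitz. Since $c_2,\dots,c_m>0$, we obtain $v_m=\dots=v_1=0$. This proves (a).

The integrals of $w_i$ over $t>0$ and $t<0$ are $b^T\Pi_+z_i$ and $b^T\Pi_-z_i$, which gives (b). Item (c) follows from (a) and (3.3). Finally,

$$\int_{\mathbb R}\operatorname{sgn}(t)\,e^{-\tau|t|}\psi_t(\lambda)\,dt=\frac{\lambda}{|\lambda|+\tau}. \tag{3.4}$$

So $b^TA(|A|_{\rm sp}+\tau I)^{-1}z_i$ is the mean, under the density $w_i$, of a function of modulus at most 1. This proves (d). □

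**Remark 3.1** Items (b) and (c) do not hold for single eigenvectors. For $A=\operatorname{diag}\{-2,-1,1\}$ and $b=(1,1,1)^T$ one finds $p_3/\|r_3\|^2=(-\frac13,1,\frac13)^T$, whose first entry has the wrong sign.

**Remark 3.2** Equations of the form (3.2), with rates $\delta_i$ of both signs, occur in fluid models driven by Markov chains [15]. This analogy guided the proof, though no result of that theory is used.

## 4 Comparing the decrease of the quadratic model

We now show that the spectral direction lies in the box $\{\sum_iy_ip_i:|y_i|\le|a_i|\}$, and that $s_h$ minimizes $Q$ over this box. As before, $\delta_i=a_i\|r_i\|^2$.

**Theorem 4.1** *Let Assumption 2.1 hold and let $\tau\ge0$. Then:*

(a) *$\hat s_h(\tau)=\sum_{i=1}^h\sigma_ia_ip_i$ with $|\sigma_i|\le1$;*

(b) *for every steplength $t\in(0,1]$,*
$$Q(ts_h)\le Q\big(t\hat s_h(\tau)\big),\qquad b^Ts_h\ge b^T\hat s_h(\tau).$$
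*If $\tau=0$ and $T_h$ is definite, the two directions coincide. Otherwise both inequalities are strict;*

(c) *$\|\hat s_h(\tau)\|\le\|s_h\|$;*

(d) *$Q(s_h)\le Q\big(|A|_{\rm sp}^{-1}b\big)+\frac32\|A^{-1}b\|\,\|r_{h+1}\|$.*

*Proof* The vectors $p_1,\dots,p_h$ form a basis of the range of $R_h$, so the coefficients in (a) exist. Let $\bar p_i=R_h^Tp_i$. By conjugacy,

$$\sigma_i\|r_i\|^2=p_i^TA\hat s_h(\tau)=\|b\|\,e_1^TT_h\big(|T_h|_{\rm sp}+\tau I\big)^{-1}\bar p_i. \tag{4.1}$$

We have $T_h\bar p_i=R_h^TAp_i$. By induction, the first $h$ steps of CG applied to $T_hy=\|b\|e_1$ therefore use the directions $\bar p_i$, with the same $a_i$ and $\|r_i\|$. Theorem 3.1(d), applied to this system, gives $|\sigma_i|\le1$.

For (b), conjugacy and (2.1) give, for arbitrary coefficients $\sigma_i$,

$$b^T\sum_i\sigma_ia_ip_i=\sum_i\delta_i\sigma_i,\qquad Q\Big(t\sum_i\sigma_ia_ip_i\Big)=\sum_i\delta_i\Big(\frac{t^2\sigma_i^2}{2}-t\sigma_i\Big). \tag{4.2}$$

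For $t\in(0,1]$, the function $\sigma\mapsto t^2\sigma^2/2-t\sigma$ is strictly decreasing on $[-1,1]$. Hence, on the cube $|\sigma_i|\le1$, the choice $\sigma_i=\operatorname{sgn}(a_i)$ is the unique maximizer of the first expression and the unique minimizer of the second. This choice gives $s_h$.

Equality thus requires $|\sigma_1|=1$. By (4.1), $\sigma_1$ is an average of $\theta/(|\theta|+\tau)$ over the eigenvalues $\theta$ of $T_h$. All weights are positive, since $T_h$ is irreducible. So $|\sigma_1|=1$ forces $\tau=0$ and $T_h$ definite. Conversely, if $T_h$ is definite, then $|T_h|=\pm T_h=|T_h|_{\rm sp}$.

Item (c) follows from (a), because $p_i^Tp_k>0$ for all $i,k$ by (2.1).

For (d), let $S_+$ and $S_-$ be the sums of $|\delta_i|$ over $a_i>0$ and over $a_i<0$, and let $E_\pm=\pm b^T\Pi_\pm A^{-1}b$. Then

$$Q(s_h)=-\tfrac12S_+-\tfrac32S_-,\qquad Q\big(|A|_{\rm sp}^{-1}b\big)=-\tfrac12E_+-\tfrac32E_- .$$

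From $A^{-1}b=\sum_ia_ip_i+A^{-1}r_{h+1}$ and Theorem 3.1(b) we get

$$E_\pm\le S_\pm\pm b^T\Pi_\pm A^{-1}r_{h+1}.$$

So $Q(s_h)-Q(|A|_{\rm sp}^{-1}b)\le b^TA^{-1}(\frac12\Pi_+-\frac32\Pi_-)r_{h+1}$, which gives (d). □

In particular, $e_1^T|T_h|^{-1}e_1\ge e_1^T|T_h|_{\rm sp}^{-1}e_1$. No reverse inequality holds with a universal constant. For

$$A=\begin{pmatrix}\varepsilon&1\\1&0\end{pmatrix},\qquad b=e_1,\qquad h=2,$$

the left side is at least $1/|\varepsilon|$, while the right side tends to 1 as $\varepsilon\to0$. As item (c) indicates, the larger decrease comes with a longer step, and small pivots still need a safeguard.

**Remark 4.1** The inequalities in (a)–(c) also hold with $(T_h^2+\tau^2I)^{1/2}$ in place of $|T_h|_{\rm sp}+\tau I$. It suffices to replace $e^{-\tau|t|}$ in (3.4) by the Bessel function $J_0(\tau t)$. Its modulus is at most 1, and the integral becomes $\lambda/(\lambda^2+\tau^2)^{1/2}$.

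**Remark 4.2** CG with a symmetric positive definite preconditioner $M$ is plain CG for $M^{-1/2}AM^{-1/2}$, and this change of variables preserves the model values. Hence items (a) and (b) hold for preconditioned CG and its own tridiagonal matrix. This includes the Algorithm Prec-CG($M_h$) of [6].

## 5 Truncated Newton methods near saddle points

We turn to the outer iterations for minimizing a function $f$. We write $g_j=\nabla f(x_j)$ and $H_j=\nabla^2f(x_j)$, and apply CG with $A=H_j$ and $b=-g_j$.

### 5.1 The quadratic case

After a step $ts_h$, the negative gradient of the model is $b-tAs_h$. The next result bounds its component in the negative eigenspace from below.

**Proposition 5.1** *Let Assumption 2.1 hold, and let all negative eigenvalues of $A$ be at most $-\gamma<0$. Put $b_-=\Pi_-b$. Then, for every $t>0$,*

$$\|\Pi_-(b-tAs_h)\|\ \ge\ \|b_-\|+t\max\Big\{\frac{\gamma}{\|A\|}\|b_-\|,\ \ \|b_-\|-\|r_{h+1}\|\Big\}. \tag{5.1}$$

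*Proof* We may suppose $b_-\ne0$. By Theorem 3.1(c), the numbers $\nu_i=-b_-^TAp_i$ are nonnegative. The Cauchy–Schwarz inequality gives

$$\|b_-\|\,\|\Pi_-(b-tAs_h)\|\ge b_-^T(b-tAs_h)=\|b_-\|^2+t\sum_{i=1}^h|a_i|\nu_i .$$

The sum is at least its first term, where $|a_1|\ge1/\|A\|$ and $\nu_1\ge\gamma\|b_-\|^2$. It is also at least

$$-\sum_{i=1}^ha_i\nu_i=b_-^T(b-r_{h+1})\ge\|b_-\|^2-\|b_-\|\,\|r_{h+1}\| .$$

Dividing by $\|b_-\|$ gives (5.1). □

If $r_{h+1}=0$, a unit step multiplies $\|b_-\|$ by at least 2. The full saddle-free Newton step $|A|_{\rm sp}^{-1}b$ multiplies it by exactly 2. For truncated steps, (5.1) has the following immediate consequence.

**Corollary 5.1** *Let $f(x)=\frac12x^TAx$, with $A$ symmetric, nonsingular and indefinite. Let $x_{j+1}=x_j+t_js_{h_j}$, with arbitrary $t_j>0$ and arbitrary $h_j$ satisfying Assumption 2.1. If $\Pi_-x_0\neq0$, then $\|\Pi_-g_j\|$ is strictly increasing, and the saddle point is not a limit point of $\{x_j\}$.*

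### 5.2 The nonquadratic case

Fix $\epsilon\in(0,1]$. As in [6], we use only directions that pass the test

$$|p_i^TH_jp_i|>\epsilon\|p_i\|^2. \tag{5.2}$$

Let $s^{(j)}=s_h$ for any $h\ge1$ such that $p_1,\dots,p_h$ satisfy (5.2). If $p_1$ fails the test, let $s^{(j)}=-g_j$. We consider the iteration $x_{j+1}=x_j+s^{(j)}$. Denote by $\Pi_-(x)$ the negative spectral projector of $\nabla^2f(x)$, and set $\mu_j=\|\Pi_-(x_j)g_j\|$.

**Theorem 5.1** *Let $f$ have a Lipschitz Hessian near a stationary point $x^*$. Suppose that $\nabla^2f(x^*)$ is nonsingular and indefinite, with negative eigenvalues smaller than $-\gamma<0$, and let $\ell>\max\{1,\|\nabla^2f(x^*)\|\}$. There are a neighborhood $U$ of $x^*$ and a constant $K$, independent of the truncation rule, with the following property. If $\mu_0\ge K\|g_0\|^2>0$ and $x_0,\dots,x_j\in U$, then:*

(a) *$\mu_{j+1}\ge\big(1+\frac{\gamma}{2\ell}\big)\mu_j$;*

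(b) *$\mu_{j+1}\ge\frac32\mu_j$, if $s^{(j)}=s_h$ and $\|r_{h+1}\|\le\|g_j\|^2$.*

*Proof* Choose a ball around $x^*$ in which the Hessian has bounded inverse, norm at most $\ell$, and negative eigenvalues at most $-\gamma$. If the ball is small, then $\Pi_-(x)$ is Lipschitz on it and $\|x-x^*\|=O(\|\nabla f(x)\|)$. The constants below remain valid when $U$ is made smaller.

By (2.1) and (5.2),

$$\|a_ip_i\|=\frac{|g_j^Tp_i|\,\|p_i\|}{|p_i^TH_jp_i|}\le\frac{\|g_j\|}{\epsilon},$$

so $\|s^{(j)}\|\le n\|g_j\|/\epsilon$. For $U$ small, $x_{j+1}$ therefore lies in the ball. Taylor's formula and the Lipschitz continuity of the projector give

$$\mu_{j+1}\ge\|\Pi_-(x_j)(g_j+H_js^{(j)})\|-K_1\|g_j\|^2. \tag{5.3}$$

The first term on the right is at least $(1+\gamma/\ell)\mu_j$. This follows from (5.1), or directly when $s^{(j)}=-g_j$. Under the hypothesis of (b), it is also at least $2\mu_j-\|g_j\|^2$.

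It remains to bound $\|g_j\|^2$. By (4.2), or by the failure of (5.2) when $s^{(j)}=-g_j$,

$$Q(s^{(j)})\le\tfrac12g_j^Ts^{(j)}\le-\frac{\|g_j\|^2}{2\ell}. \tag{5.4}$$

The model error is $O(\|g_j\|^3)$, so $f$ decreases at each step taken from a small $U$. Moreover,

$$2\big(f(x_j)-f(x^*)\big)=g_j^TH_j^{-1}g_j+O(\|g_j\|^3),\qquad g_j^TH_j^{-1}g_j\ge\frac{\|g_j\|^2-\mu_j^2}{\ell}-\frac{\mu_j^2}{\gamma}.$$

Since $f(x_j)\le f(x_0)\le f(x^*)+O(\|g_0\|^2)$, for $U$ small we obtain

$$\|g_j\|^2\le K_2\big(\mu_j^2+\|g_0\|^2\big).$$

Suppose inductively that $\mu_j\ge\mu_0\ge K\|g_0\|^2$. Then $\|g_j\|^2\le K_2(\mu_j+1/K)\mu_j$. Choose $U$ small and $K$ large enough that

$$(K_1+1)K_2\Big(\sup_U\|\nabla f\|+\frac1K\Big)\le\frac{\gamma}{2\ell}.$$

Since $\gamma/(2\ell)\le1/2$, inequality (5.3) now gives (a) and (b), and (a) continues the induction. □

By (5.4), near $x^*$ the unit step passes the Armijo test with any fixed constant below $1/2$. The hypothesis on $\mu_0$ and the factor $3/2$ have the same form as in [13, Theorem 2.2], but no eigenvalue or eigenvector is computed.

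**Remark 5.1** After a change of variables, the results of this section hold with a fixed positive definite preconditioner. Corollary 5.1 also covers the first step of Prec-CG($M_h$) in [6], which is a positive multiple of $s_h$. The later steps of that algorithm are not covered, since $M_h$ changes at every outer iteration.

## 6 On the spectral absolute value near saddle points

We now show that Corollary 5.1 fails for $\hat s_h(0)$. This direction can be computed by the Lanczos process whenever $T_h$ is nonsingular.

Let $f(x)=\frac12x^TAx$. Since $\|b\|R_hT_h^ke_1=A^kb$ for $k<h$, we have $\hat s_h(0)=q(A)b$, where $q$ interpolates $1/|\lambda|$ at the eigenvalues of $T_h$ (the Ritz values). A unit step therefore maps $x$ to $P(A)x$, where $P(\lambda)=1-\lambda q(\lambda)$ is the polynomial of degree at most $h$ with

$$P(0)=1,\qquad P(\theta)=\begin{cases}0&\text{at each positive Ritz value }\theta,\\ 2&\text{at each negative Ritz value }\theta.\end{cases} \tag{6.1}$$

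This polynomial can be small at a negative eigenvalue of $A$. For example, let $A=\operatorname{diag}\{-39,1,10\}$ and $h=2$, and let the squared entries of the gradient be proportional to $(2,147,96)$. The Ritz values are $-15$ and $6$, so

$$P(\lambda)=\frac{(6-\lambda)(\lambda+35)}{210}.$$

The step multiplies the three coordinates by $-\frac67$, $\frac67$ and $-\frac67$. The Ritz values are then unchanged, and the iterates converge to the saddle point. From the same starting point, the step $s_2$ multiplies the first coordinate by $228/7$.

With other parameters, such convergence is stable under perturbations of the starting point.

**Theorem 6.1** *Let $n>h\ge2$ and $\bar\rho\in(0,1)$. There are a nonsingular diagonal matrix $A\in\mathbb R^{n\times n}$, with exactly one negative eigenvalue, and a nonempty open cone $\mathcal C$ with the following property. For $f(x)=\frac12x^TAx$ and every $x_0\in\mathcal C$, the iteration $x_{j+1}=x_j+\hat s_h(0)$ is well defined, each of its matrices $T_h$ has a negative eigenvalue, and*

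$$\|x_{j+1}\|\le\bar\rho\,\|x_j\|,\qquad j=0,1,\dots$$

The proof is given in the Appendix.

**Remark 6.1** An Armijo linesearch with constant at most $1/2$ accepts these unit steps, since $Q(\hat s_h(0))\le-\frac12b^T\hat s_h(0)$. Minimizing $f$ over the damping $\tau\ge0$ does not change them either, since $Q(\hat s_h(\tau))$ increases with $\tau$. The implementation in [2] also adds the previous step to the subspace and takes several steps in it. Theorem 6.1 does not address that variant.

**Remark 6.2** The framework of [6] also admits $2\times2$ pivots, whose absolute value is taken spectrally. For $h=2$ and a single such pivot, the resulting direction is $\hat s_2(0)$. Hence Corollary 5.1 does not extend to arbitrary block pivots.

## 7 Conclusions and future work

We compared the absolute value of the Lanczos matrix obtained from the CG pivots with the spectral one. For a nonsingular Hessian and nonzero pivots, the first gives at least as much model decrease, and it repels the iterates from quadratic saddle points under every truncation rule. The second can make a saddle point attract an open set.

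The analysis is in exact arithmetic, and we report no numerical experiments. For nonquadratic functions, Theorem 5.1 confines the points that never escape to the region $\|\Pi_-(x)\nabla f(x)\|\le K\|\nabla f(x)\|^2$. It does not show that they form a null set. Two questions about the methods of [6] also remain open: whether the repulsion persists through all the preconditioned steps when $M_h$ is rebuilt at each outer iteration, and which rules for selecting $2\times2$ pivots preserve it.

## Appendix

*Proof of Theorem 6.1* The polynomial $P$ depends only on the norms of the components of the gradient in the eigenspaces of $A$. It thus suffices to treat $n=h+1$, since larger examples follow by repeating a positive eigenvalue. As in the analysis of restarted gradient methods by Akaike [1] and Forsythe [7], we follow the normalized squared entries of the gradient. We construct a stable fixed point at which $|P|=\rho$ on the whole spectrum, for a given $\rho\in(0,\bar\rho)$.

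*Step 1: coordinates.* Let $A=\operatorname{diag}\{\lambda_1,\dots,\lambda_{h+1}\}$ with $\lambda_1<\dots<\lambda_{h+1}$, and let $\pi(\lambda)=\prod_i(\lambda-\lambda_i)$. Let $\omega_i>0$ be the squared entries of the gradient, and let $\chi$ be the monic characteristic polynomial of $T_h$. Its zeros strictly interlace the $\lambda_i$, and $\sum_i\omega_i\chi(\lambda_i)\lambda_i^k=0$ for $0\le k<h$. Solving this Vandermonde system shows that

$$\omega_i\,\chi(\lambda_i)\,\pi'(\lambda_i)\quad\text{is independent of } i \tag{A.1}$$

(cf. [3]). Conversely, any strictly interlacing zeros define positive weights through (A.1). So the Ritz values are smooth coordinates for the weights, taken up to a common factor.

Suppose the Ritz values are $\theta_0=-\alpha<0<\theta_1<\dots<\theta_{h-1}$, and that $G=\prod_{k\ge1}(1+\alpha/\theta_k)>2$. By (6.1),

$$P(\lambda)=\Big(1+\frac{\lambda}{\zeta}\Big)\prod_{k\ge1}\Big(1-\frac{\lambda}{\theta_k}\Big),\qquad \zeta=\frac{\alpha G}{G-2}>\alpha .$$

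The partial derivatives of $\zeta$ with respect to $\alpha$ and $\theta_k$, $k\geq1$, are

$$\zeta_\alpha=\frac{\zeta}{\alpha}\Big(1-\sum_{k\ge1}\frac{\zeta-\alpha}{\alpha+\theta_k}\Big),\qquad \zeta_k=\frac{\zeta(\zeta-\alpha)}{\theta_k(\alpha+\theta_k)}>0. \tag{A.2}$$

One iteration replaces $\omega_i$ by $P(\lambda_i)^2\omega_i$. Call $\Phi$ the induced map on the Ritz values, and mark the new quantities by $+$. Since $P$ is a multiple of $\chi(\lambda)(\lambda+\zeta)/(\lambda+\alpha)$, relation (A.1) shows that

$$\chi^+(\lambda_i)\,\chi(\lambda_i)\Big(\frac{\lambda_i+\zeta}{\lambda_i+\alpha}\Big)^2\quad\text{is independent of } i. \tag{A.3}$$

*Step 2: linearization.* Suppose that $|P(\lambda_i)|=\rho$ for all $i$, so that we are at a fixed point of $\Phi$, and that $\lambda_1<-\zeta$. The function $\pi(\lambda)/[(\lambda+\zeta)\chi(\lambda)]$ vanishes at each $\lambda_i$. Its partial fraction expansion gives

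$$\frac1{\lambda_i+\zeta}=\text{const}+\sum_{k=0}^{h-1}\frac{C_k}{\lambda_i-\theta_k},\qquad C_k=-\frac{\chi(-\zeta)}{\pi(-\zeta)}\,\frac{\pi(\theta_k)}{(\theta_k+\zeta)\chi'(\theta_k)}. \tag{A.4}$$

By interlacing, $\pi(\theta_k)/\chi'(\theta_k)<0$, and $\chi/\pi>0$ on $(\lambda_1,\theta_0)$. Hence every $C_k$ is positive.

Logarithmic differentiation of (A.3) at the fixed point shows that

$$\frac{d\alpha^+-d\alpha}{\lambda_i+\alpha}-\sum_{k\ge1}\frac{d\theta_k^++d\theta_k}{\lambda_i-\theta_k}+\frac{2\,d\zeta}{\lambda_i+\zeta}$$

is independent of $i$. The functions $1$ and $1/(\lambda-\theta_k)$, $0\le k<h$, are linearly independent on the $h+1$ eigenvalues. Therefore (A.4) gives

$$d\alpha^+=d\alpha-2C_0\,d\zeta,\qquad d\theta_k^+=-d\theta_k+2C_k\,d\zeta\quad(k\ge1).$$

Set

$$X=\zeta_\alpha\,d\alpha,\qquad Y=\sum_{k\ge1}\zeta_k\,d\theta_k,\qquad u=C_0\zeta_\alpha,\qquad v=\sum_{k\ge1}C_k\zeta_k .$$

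Then $d\zeta=X+Y$ and

$$\begin{pmatrix}X^+\\Y^+\end{pmatrix}=J\begin{pmatrix}X\\Y\end{pmatrix},\qquad J=\begin{pmatrix}1-2u&-2u\\2v&2v-1\end{pmatrix}.$$

We have

$$\det J=2(u+v)-1,\qquad 1-\operatorname{tr}J+\det J=4u,\qquad 1+\operatorname{tr}J+\det J=4v .$$

Hence both eigenvalues of $J$ lie in the open unit disk provided that

$$u>0,\qquad v>0,\qquad u+v<1. \tag{A.5}$$

*Step 3: condition (A.5) implies stability.* Near the fixed point, consider the set $\mathcal N=\{\alpha^+=\alpha,\ \zeta^+=\zeta\}$. The differentials of its two equations are

$$-2C_0(X+Y)\qquad\text{and}\qquad -2Y+2(v-u)(X+Y).$$

They are independent, because $\zeta_\alpha\ne0$ and $\zeta_1\ne0$. So $\mathcal N$ is a smooth manifold of dimension $h-2$, with tangent space $\{X=Y=0\}$.

At a point of $\mathcal N$, two applications of (A.3) show that $\chi^{++}(\lambda_i)/\chi(\lambda_i)$ is independent of $i$. Both polynomials are monic of degree $h$, so $\chi^{++}=\chi$. Thus $\Phi^2$ fixes every point of $\mathcal N$.

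Take local coordinates $(\xi,\eta)$ with $\mathcal N=\{\eta=0\}$, and write $\Phi^2(\xi,\eta)=(\xi',\eta')$. At the fixed point, $\partial\eta'/\partial\eta$ is similar to $J^2$. In a suitable norm and a small neighborhood, the mean value inequality gives

$$\|\eta'\|\le\kappa\|\eta\|,\qquad\|\xi'-\xi\|\le C\|\eta\|,\qquad\text{with }\kappa<1 .$$

The total displacement of $\xi$ along an orbit is then at most $C\|\eta_0\|/(1-\kappa)$. Hence orbits of $\Phi^2$, and so of $\Phi$, stay arbitrarily close to the fixed point if they start close enough.

Along such orbits, $|P(\lambda_i)|\le\bar\rho$ for all $i$, and $T_h$ is nonsingular with one negative eigenvalue. The corresponding starting points $x_0$ form a nonempty open cone. It remains to find a fixed point satisfying (A.5).

*Step 4: the case $h=2$.* Take $\theta_1=1$ and $\alpha>1$. Then

$$P(\lambda)=(1+\lambda/\zeta)(1-\lambda),\qquad \zeta-\alpha=\frac{2\alpha}{\alpha-1}.$$

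Let $\lambda_1<\lambda_3$ be the solutions of $P=-\rho$, and let $\lambda_2$ be the positive solution of $P=\rho$. These roots are simple, and

$$\lambda_1<-\zeta<-\alpha<0<\lambda_2<1<\lambda_3 .$$

We thus have a fixed point of the kind considered in Step 2. Since $\pi(\lambda)=-\zeta(P(\lambda)+\rho)(\lambda-\lambda_2)$, formula (A.4) gives

$$C_1=\frac{(\zeta-\alpha)(1-\lambda_2)}{(\alpha+1)(\zeta+\lambda_2)} .$$

At $\alpha=1+\sqrt2$ we have $\zeta-\alpha=\alpha+1$. By (A.2), $\zeta_\alpha=0$ and $\zeta_1=\zeta$, so

$$u=0,\qquad v=\frac{\zeta(1-\lambda_2)}{\zeta+\lambda_2}\in(0,1).$$

For $\alpha>1+\sqrt2$ we have $\zeta-\alpha<\alpha+1$, hence $u>0$. By continuity, (A.5) holds for $\alpha$ slightly larger than $1+\sqrt2$.

*Step 5: the case $h>2$.* Keep this $\alpha$ and $\theta_1=1$, and take $\theta_k=kN$ for $2\le k\le h-1$. As $N\to\infty$, the numbers $\zeta,\zeta_\alpha,\zeta_1$ tend to their values in Step 4, and so does $P$, uniformly on bounded sets. We can therefore choose solutions $\lambda_1,\lambda_2,\lambda_3$ of $|P|=\rho$ that tend to those of Step 4.

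For $k\ge2$ and fixed $y>0$, the product formula for $P$ shows that $|P(\theta_k+y/N)|\to\beta_ky$, with $\beta_k>0$. So there is $\lambda_{k+2}>\theta_k$ with

$$|P(\lambda_{k+2})|=\rho,\qquad \lambda_{k+2}-\theta_k=O(1/N).$$

For large $N$ the Ritz values interlace these eigenvalues and $\lambda_1<-\zeta$, so we again have a fixed point as in Step 2.

The new factors $(\lambda-\lambda_{k+2})/(\lambda-\theta_k)$ of $\pi/\chi$ tend to 1 uniformly on bounded sets. Hence $C_0$ and $C_1$ tend to their values in Step 4. For $k\ge2$, the residue $\pi(\theta_k)/\chi'(\theta_k)$ is $O(N)\cdot O(1/N)$, so $C_k=O(1/N)$, while $\zeta_k=O(N^{-2})$. Thus $u$ and $v$ tend to their values in Step 4, and (A.5) holds for large $N$. □
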